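# A DIRECT PROOF OF SUBGRADIENT DUALITY FOR STRONGLY AND WEAKLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Jeyakumar's extension of Wolfe duality to finitely directionally differentiable $\rho$-convex programs, under his hypothesis that the convexity modulus of the Lagrangian is nonnegative at dual feasible points. Under either of his constraint qualifications, one separating hyperplane yields the Kuhn–Tucker conditions, with no subdifferential calculus. His converse theorem is also proved, under his solvability and sign hypotheses, for an arbitrary convex constraint set and without assuming continuity.

*Mathematics subject classification*: 90 C 26, 90 C 46, 90 C 48.

## 1. Introduction and preliminaries

This note concerns a nonlinear program and its Wolfe dual.

(P) Minimize $f_0(x)$ subject to $x\in C$ and $f_i(x)\leqslant 0$, $i=1,\dots,m$.

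(D) Maximize $L(\xi,\lambda)$ subject to $\xi\in C$, $\lambda\in\mathbb R^m_+$ and
$$0\in\partial^*f_0(\xi)+\sum_{i=1}^m\lambda_i\partial^*f_i(\xi)-(C-\xi)^*.$$

Throughout, $C$ is a convex subset of a real normed space $X$, and each $f_i:X\to\mathbb R$ is $\rho_i$-convex and finitely directionally differentiable, as defined below. We write
$$L(x,\lambda)=f_0(x)+\sum_{i=1}^m\lambda_if_i(x),\qquad \rho(\lambda)=\rho_0+\sum_{i=1}^m\lambda_i\rho_i .$$

Duality is due to Wolfe [12] for differentiable convex programs, with a converse in Craven and Mond [2], and to Schechter [9] for continuous convex programs. The main theorem of Jeyakumar [6] treats $\rho$-convex programs on a pre-Hilbert space. It says that if $\rho(\lambda)\geqslant0$ at every feasible point of (D), then weak duality holds, and a solution of (P) with Kuhn–Tucker multipliers solves (D) with the same value. He also shows that such multipliers exist under a constraint qualification.

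Most of the work in [6] goes into the multipliers. The route is the usual one: find them by a theorem of the alternative, find a subgradient of the Lagrangian, and split that subgradient by a sum rule. Besides the theorem of the alternative, this takes two weak\* separations, the bipolar theorem, and the compactness theorem and maximum formula of Craven and Mond [3]. Here all of these are replaced by separating one open convex set from the origin. The coefficients of the hyperplane are the multipliers and the weighted subgradients, already split. Vial's decomposition of a $\rho$-convex function [11], on which the duality proofs of [6] rest, is not used either, so no inner product is needed.

The devices used have earlier sources. The set we separate is that of Fan, Glicksberg and Hoffman [5], enlarged by giving each function its own shift of the variable. Such shifts are familiar from proofs of the Dubovitskii–Milyutin lemma [4] and from perturbational duality, which Boţ and Grad [1] apply to Wolfe duals. The Hahn–Banach–Lagrange theorem of Simons [10] is similar in spirit. It is also well known that Wolfe duality follows once stationary points of the Lagrangian are minimizers; see [7, Theorems 2.1 and 2.2] for the smooth case. No novelty is claimed for that principle, which Section 3 verifies directly from the definitions.

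Section 2 derives the Kuhn–Tucker conditions, Section 3 proves weak and strong duality, and Section 4 proves the converse theorem. The cone-constrained program through which [6] passes is not needed and is not treated.

Let $X'$ be the continuous dual of $X$. For $K\subset X$, put $K^*=\{v\in X':v\geqslant0\text{ on }K\}$ and $\operatorname{Cone}K=\{\beta k:\beta\geqslant0,\ k\in K\}$. A function $g:X\to\mathbb R$ is *$\rho$-convex* [11] if
$$g(\theta x+(1-\theta)y)\leqslant\theta g(x)+(1-\theta)g(y)-\rho\theta(1-\theta)\|x-y\|^2 \tag{1}$$
for all $x,y\in X$ and $\theta\in[0,1]$. It is *finitely directionally differentiable* if, at each $a$, the limit
$$g'(a,y)=\lim_{t\downarrow0}t^{-1}[g(a+ty)-g(a)]$$
is finite for every $y$ and is bounded above for $y$ in some ball. The *local subdifferential* $\partial^*g(a)$ of [3] consists of the $v\in X'$ such that, for each $y\in X$,
$$g(a+ty)-g(a)\geqslant t\,v(y)+o(t)\qquad(t\downarrow0). \tag{2}$$
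Equivalently, $v\leqslant g'(a,\cdot)$.

The only result quoted is the Hahn–Banach theorem, in its two standard forms [8, Theorems 3.2 and 3.4(a)]. Every real sublinear functional dominates a linear one. If a nonempty open convex set in a real normed space omits $0$, then some continuous linear functional is strictly positive on it.

**LEMMA 1.1.** *If $g$ is $\rho$-convex and finitely directionally differentiable, then $p=g'(a,\cdot)$ is convex and continuous, and $\partial^*g(a)\neq\varnothing$.*

PROOF. Apply (1) to $a+ty$ and $a+tz$, subtract $g(a)$, divide by $t$ and let $t\downarrow0$. The quadratic term disappears, so $p$ is convex. Being positively homogeneous, $p$ is sublinear. If $p$ is bounded above near $y_0$, then $p(z)\leqslant p(y_0+z)+p(-y_0)$ bounds it above near $0$. Hence $p\leqslant k\|\cdot\|$ for some $k$, and $|p(y)-p(z)|\leqslant k\|y-z\|$. Finally, $p$ dominates a linear functional, which is therefore continuous and belongs to $\partial^*g(a)$. ∎

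## 2. Optimality conditions

Let $a$ be feasible for (P). The *Kuhn–Tucker conditions* for $(a,\lambda)$ are
$$(a,\lambda)\text{ is feasible for (D)},\qquad \lambda_if_i(a)=0,\quad i=1,\dots,m. \tag{3}$$
We use the constraint qualification
$$\text{for some }\hat x\in C,\qquad f_i(a)+f_i'(a,\hat x-a)<0,\quad i=1,\dots,m. \tag{4}$$

With $f=(f_1,\dots,f_m)$ and $K=\operatorname{Cone}(C-a)$, the two qualifications of [6] are
$$f'(a,K)+\mathbb R_+f(a)+\mathbb R^m_+=\mathbb R^m,\qquad\qquad -f'(a,K)\cap\operatorname{Int}\mathbb R^m_+\neq\varnothing .$$
Each implies (4). Indeed, each gives $d\in K$ and $\gamma\geqslant0$ with $f_i'(a,d)+\gamma f_i(a)<0$ for all $i\geqslant1$. Thus $f_i'(a,d)<0$ for the active constraints, and $\hat x=a+\varepsilon d$ satisfies (4) for small $\varepsilon>0$.

**THEOREM 2.1.** *If $a$ is a local minimum of* (P) *at which* (4) *holds, then* (3) *holds for some $\lambda$.*

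PROOF. After a translation and the addition of a constant to $f_0$, we may assume $a=0$ and $f_0(0)=0$. Put $q_i(y)=f_i(0)+f_i'(0,y)$ and
$$A=\bigcup_{x\in C}\big\{(z,r)\in X^{m+1}\times\mathbb R^{m+1}:\ q_i(x+z_i)<r_i,\ \ i=0,\dots,m\big\}.$$
This nonempty set is open because the $q_i$ are continuous, and convex because $C$ and the $q_i$ are convex.

If $0\in A$, then some $x\in C$ has $q_i(x)<0$ for all $i$. For small $t>0$ we then have $tx\in C$ and
$$f_i(tx)=(1-t)f_i(0)+tq_i(x)+o(t)<0,\qquad i=0,\dots,m,$$
contrary to local minimality. So $0\notin A$, and there are $\lambda_i\in\mathbb R$ and $u_i\in X'$ with
$$\sum_{i=0}^m\big[\lambda_ir_i-u_i(z_i)\big]>0\qquad\text{for all }(z,r)\in A. \tag{5}$$

Increasing $r_i$ keeps a point in $A$, so $\lambda_i\geqslant0$. By (4), $A$ contains a point with $z=0$, $r_0>0$ and $r_1=\dots=r_m=0$. Hence $\lambda_0>0$, and we scale so that $\lambda_0=1$.

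Given $x\in C$ and $y_0,\dots,y_m\in X$, put $z_i=y_i-x$ in (5) and let $r_i\downarrow q_i(y_i)$. This gives
$$\sum_{i=1}^m\lambda_if_i(0)+\sum_{i=0}^mu_i(x)+\sum_{i=0}^m\big[\lambda_if_i'(0,y_i)-u_i(y_i)\big]\geqslant0 .$$
Setting $x$ and all the $y_i$ equal to $0$ shows that the nonpositive numbers $\lambda_if_i(0)$ all vanish. Letting just one of $x,y_0,\dots,y_m$ differ from $0$ then gives
$$\sum_{i=0}^mu_i\in C^*,\qquad u_i\leqslant\lambda_if_i'(0,\cdot),\quad i=0,\dots,m.$$
If $\lambda_i>0$, then $u_i/\lambda_i\in\partial^*f_i(0)$. If $\lambda_i=0$, then $u_i=0$, while $\partial^*f_i(0)\neq\varnothing$. In both cases $u_i\in\lambda_i\partial^*f_i(0)$, which proves (3). ∎

REMARK 2.1. The $\rho_i$-convexity served only to make $f_i'(a,\cdot)$ convex, so the proof also covers the nearly convex functions of [6, Corollary 2.1]. The words "not all zero" in that corollary must be read as including $\lambda_0=1$, since (3) forces $\lambda_1=\dots=\lambda_m=0$ when no constraint is active.

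## 3. The duality results

The next two theorems contain Theorems 3.1 and 3.2 of [6]. They rest on the definitions (1) and (2) alone.

**THEOREM 3.1** (*Weak Duality*). *If $(\xi,\lambda)$ is feasible for* (D) *and $\rho(\lambda)\geqslant0$, then $\xi$ minimizes $L(\cdot,\lambda)$ on $C$. In particular, $L(\xi,\lambda)\leqslant f_0(x)$ for every $x$ feasible for* (P).

PROOF. Choose $v_i\in\partial^*f_i(\xi)$ with $w=v_0+\sum_{i=1}^m\lambda_iv_i\in(C-\xi)^*$, and let $x\in C$. Summing (2) and (1) over the $f_i$ with weights $1,\lambda_1,\dots,\lambda_m$, and using $\rho(\lambda)\geqslant0$, gives respectively the two inequalities
$$t\,w(x-\xi)+o(t)\leqslant L(\xi+t(x-\xi),\lambda)-L(\xi,\lambda)\leqslant t\,[L(x,\lambda)-L(\xi,\lambda)].$$
Divide by $t$ and let $t\downarrow0$ to get $L(x,\lambda)-L(\xi,\lambda)\geqslant w(x-\xi)\geqslant0$. If $x$ is feasible for (P), then also $L(x,\lambda)\leqslant f_0(x)$. ∎

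**THEOREM 3.2** (*Strong Duality*). *Let $a$ solve* (P), *and let $\rho(\mu)\geqslant0$ for every $(\xi,\mu)$ feasible for* (D). *If $(a,\lambda)$ satisfies* (3), *then it solves* (D), *and the two programs have the same value.*

PROOF. The pair $(a,\lambda)$ is feasible for (D). For any feasible $(\xi,\mu)$, Theorem 3.1 and (3) give $L(\xi,\mu)\leqslant f_0(a)=L(a,\lambda)$. ∎

REMARK 3.1. By Theorem 2.1, the vector $\lambda$ required in Theorem 3.2 exists under (4), and hence under either constraint qualification of [6].

## 4. Converse duality

Call the constraints of (D) *solvable near* a feasible point $(a,\lambda)$ if each $\nu\in\mathbb R^m_+$ close enough to $\lambda$ belongs to a feasible pair $(\xi(\nu),\nu)$, with $\xi(\nu)\to a$ as $\nu\to\lambda$.

Theorem 4.1 of [6] takes $C=X$, so that $(C-\xi)^*=\{0\}$, and writes the dual constraint with $\partial^*(\lambda_if_i)(\xi)$. This set equals $\lambda_i\partial^*f_i(\xi)$: for $\lambda_i>0$ by (2), and for $\lambda_i=0$ because both sets are $\{0\}$. Its solvability hypothesis therefore implies ours, and the next theorem contains it.

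**THEOREM 4.1** (*Converse Duality*). *Let $(a,\lambda)$ solve* (D), *let $\rho(\lambda)\geqslant0$, and let the constraints of* (D) *be solvable near $(a,\lambda)$. Then $a$ solves* (P), *and the two programs have the same value.*

PROOF. Put $M=L(a,\lambda)$ and fix $\mu\in\mathbb R^m_+$. For small $t>0$, let $\nu_t=(1-t)\lambda+t\mu$ and $\xi_t=\xi(\nu_t)$. Maximality of $M$, followed by Theorem 3.1 at $(a,\lambda)$, gives
$$M\geqslant L(\xi_t,\nu_t)=(1-t)L(\xi_t,\lambda)+tL(\xi_t,\mu)\geqslant(1-t)M+tL(\xi_t,\mu).$$
Thus $L(\xi_t,\mu)\leqslant M$. If the $f_i$ are continuous, as in [6], letting $t\downarrow0$ yields
$$L(a,\mu)\leqslant M\qquad\text{for all }\mu\in\mathbb R^m_+. \tag{6}$$

In fact lower semicontinuity at $a$ is enough for (6), and it is automatic. For $v_i\in\partial^*f_i(a)$ and $x\in X$, (2) and (1) give
$$t\,v_i(x-a)+o(t)\leqslant t[f_i(x)-f_i(a)]-\rho_it(1-t)\|x-a\|^2 .$$
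Hence $f_i(x)\geqslant f_i(a)+v_i(x-a)+\rho_i\|x-a\|^2$, and the right side tends to $f_i(a)$ as $x\to a$.

Letting $\mu_i\to\infty$ in (6) shows that $f_i(a)\leqslant0$, so $a$ is feasible for (P). Taking $\mu=0$ and using Theorem 3.1 gives $f_0(a)\leqslant M\leqslant f_0(x)$ for every feasible $x$. Therefore $a$ solves (P), and $f_0(a)=M$. ∎
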